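# Consistency and Exact Rates for Cluster Analysis with Intrinsic Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Casella, Moreno and Girón (2014) treat clustering as model selection among all partitions of a sample, using Bayes factors for intrinsic priors. Their main consistency theorem, for the Ewens-Pitman and hierarchical uniform priors, assumes one true cluster and a bounded number of candidate clusters. We remove the bound for every regression design. For regular random designs we also prove consistency for any true number $t$ of clusters, and we find the exact exponent of convergence. With $k$ regression coefficients, the posterior probability of a wrong number of clusters is of order $n^{-k/4}$ up to logarithmic factors, except when $k=t=1$, where the order is $n^{-1/6}$. In that case we obtain its limit law, an explicit function of the sample skewness, and find that the hierarchical uniform prior behaves like the Ewens-Pitman prior with parameter $5/48$.

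**Keywords:** Consistency, Ewens-Pitman prior, Intrinsic priors, Number of clusters, Rates of convergence

## 1 Introduction

Consider a sample $\mathbf y=(y_1,\dots,y_n)$ divided into an unknown number of clusters, each following a normal linear model with its own $k$ coefficients and a common unknown variance. Every partition of the sample is then a model. A prior on partitions and a Bayes factor for each partition give a posterior distribution for the number of clusters. We ask whether this distribution concentrates on the true number, and how quickly.

There are two obstacles. The posterior probability of $p$ clusters is a sum of exponentially many Bayes factors, so approximations for one partition at a time do not determine it. Also, $p$ can be as large as $n$, and under the Ewens-Pitman prior every fixed value of $p$ has prior probability tending to zero.

### 1.1 Background

The procedure we study is that of Casella, Moreno and Girón (2014), hereafter CMG. They restrict attention to $p\le T$ for a fixed $T$. When there is one true cluster, their Theorems 3 and 4 state that the uniform and Jensen-Liu priors are inconsistent, while the Ewens-Pitman and hierarchical uniform priors are consistent. Under alternatives, their positive result (Theorem 7) is for $T=2$ and no regressors.

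Related work concerns mixture models, in which cluster parameters are drawn from a fixed proper prior. A fixed prior on the number of components gives consistency (Nobile 1994; Guha et al. 2021). Chambaz and Rousseau (2008) bound the error probabilities of Bayesian order estimators; their result for mixtures concerns an estimator that compares neighboring orders. For a fixed overfitted model, polynomial rates for marginal likelihoods are the subject of singular learning theory (Watanabe 2009; Drton and Plummer 2017), where the factor $n^{-1/4}$ for one superfluous normal component of known variance is familiar. Kariya and Watanabe (2018) find limit laws for Bayesian tests of homogeneity with a fully specified null.

For mixture models the Ewens-Pitman prior with a fixed parameter is inconsistent (Miller and Harrison 2014). When the parameter is large, the posterior number of clusters even grows like $\log n$ (Ascolani 2026). The remedies proposed so far change the prior on partitions. Ohn and Lin (2023) and Zeng et al. (2023) let a hyperparameter tend to zero. Ascolani et al. (2023) use a hyperprior, and prove consistency for several clusters when the kernels have bounded, disjoint supports.

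None of these results covers intrinsic priors, which are improper and depend on $n$ and on the partition. We show that with intrinsic priors the unmodified Ewens-Pitman prior is consistent, for every value of its parameter, and for any number of overlapping normal clusters with unknown variance.

### 1.2 An Example

Take a normal sample with no regressors, and consider partitions into two clusters. A partition chosen in advance has a Bayes factor of order $n^{-1/2}$ against the one cluster model. The argument of CMG uses this value for all the partitions at once. However, splitting the sample at its median gives an exponentially large Bayes factor, and every one of the Bayes factors has expectation one.

The posterior odds of two clusters turn out to be of order $n^{-1/6}$. Two clusters whose means differ by $\delta$ can match the first two moments of a single normal distribution. They are detected through the third moment, which is of order $\delta^3$, so all $|\delta|\le n^{-1/6}$ remain plausible. In particular, the rates $O(n^{-(p-1)}\log n)$ and $O(n^{-(p-1)})$ announced after Theorem 4 of CMG need to be corrected.

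### 1.3 Summary

Section 2 describes the Bayes factors and Section 3 the priors on partitions. Section 4 states the consistency theorems and the rates, and Section 5 discusses their scope. The theorems are proved in a technical appendix.

## 2 Partitions, Bayes Factors and Posterior Probabilities

Let $\mathbf X$ be an $n\times k$ design matrix of full rank with rows $x_i'$, where $k$ is fixed. The *cluster class* $\mathfrak R_p$ consists of the partitions $\mathbf r$ of $\{1,\dots,n\}$ into $p$ clusters $S_1,\dots,S_p$, whose sizes we denote by $n_1,\dots,n_p$. The one cluster partition is $\mathbf r_1$. Under model $M_{\mathbf r}$ the observations are independent, with $y_i\sim N(x_i'\beta_j,\sigma^2)$ for $i\in S_j$.

Let $V_{\mathbf r}\subset\mathbb R^n$ be the space of mean vectors of $M_{\mathbf r}$, let $d_{\mathbf r}\le pk$ be its dimension, and let $P_{\mathbf r}$ be the orthogonal projection on it. Put
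$$H=P_{\mathbf r_1},\quad D_{\mathbf r}=P_{\mathbf r}-H,\quad RSS_{\mathbf r}=\|(I-P_{\mathbf r})\mathbf y\|^2,\quad R_{\mathbf r}=RSS_{\mathbf r}/RSS_{\mathbf r_1}.$$
The Bayes factor for intrinsic priors, formula (13) of CMG, can be rearranged as
$$B_{\mathbf r}=E_g\left[(1+g)^{-(p-1)k/2}\Big(R_{\mathbf r}+\frac{1-R_{\mathbf r}}{1+g}\Big)^{-(n-k)/2}\right],\qquad g=\frac{n}{(pk+1)\sin^2\varphi},\tag{1}$$
with $\varphi$ uniform on $(0,\pi/2)$. For a prior $\pi$ on partitions,
$$\Pr(\mathfrak R_p|\mathbf y)\propto\sum_{\mathbf r\in\mathfrak R_p}\pi(\mathbf r)B_{\mathbf r},\qquad p=1,\dots,n.$$

CMG assign a positive residual sum of squares to singleton clusters. This only lowers $B_{\mathbf r}$ for partitions containing a singleton. We use only upper bounds for such partitions, so our results hold under either convention.

The Bayes factor depends on $\mathbf y$ only through the standardized residual $\mathbf z(\mathbf y)=\sqrt n\,(I-H)\mathbf y/\|(I-H)\mathbf y\|$. The next lemma is an instance of the invariance properties studied by Berger et al. (1998). We write $E_0$ for expectation under $M_{\mathbf r_1}$, and $\mathbf e,\boldsymbol\xi$ for independent $N_n(0,I)$ vectors.

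**Lemma 1.** *For every Borel set $A$,*
$$E_0[B_{\mathbf r}1_A(\mathbf z)]=E_g\Big[(1+g)^{-(pk-d_{\mathbf r})/2}\,P\{\mathbf z(\mathbf e+\sqrt g\,D_{\mathbf r}\boldsymbol\xi)\in A\}\Big].$$
*In particular, $E_0B_{\mathbf r}\le1$.*

*Proof.* The direction $u$ of a centered normal vector in $n-k$ dimensions with covariance $\Sigma$ has density $|\Sigma|^{-1/2}(u'\Sigma^{-1}u)^{-(n-k)/2}$ with respect to the uniform distribution. Take $\Sigma=I+gD_{\mathbf r}$ on the range of $I-H$ and compare with (1). □

Throughout, $\varepsilon=n^{-1/2}$, and $c,C$ are positive constants that may change from line to line. We write $a\lesssim b$ if $a\le(\log n)^Cb$ for all large $n$, and $a=\tilde O(b)$ if $|a|\lesssim b$. We write $a\asymp b$ if $cb\le a\le Cb$. A quantity is *negligible* if it is $O(n^{-M})$ for every $M$.

## 3 Priors on the Partitions

We call a sequence of priors *regular* if it satisfies two conditions.

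**(P1)** $\pi(\mathbf r_1)\ge n^{-C}$, and the prior probability of $p>\log^2n$ is negligible.

**(P2)** $\pi(\mathbf r)$ depends only on the unordered cluster sizes. For each fixed $p$, uniformly in $\mathbf r\in\mathfrak R_p$,
$$\frac{\pi(\mathbf r)}{\pi(\mathbf r_1)}\lesssim\frac{\prod_j(n_j-1)!}{(n-1)!}.\tag{2}$$
For each $c>0$, the reverse inequality holds uniformly over the partitions with $\min_jn_j\ge cn$.

By (2), the partitions with given sizes have total prior odds
$$\sum_{\mathbf r\text{ of sizes }n_1,\dots,n_p}\frac{\pi(\mathbf r)}{\pi(\mathbf r_1)}\lesssim\frac{n}{n_1\cdots n_p}.\tag{3}$$
Since the largest size is at least $n/p$, summation gives $\pi(\mathfrak R_p)\lesssim\pi(\mathbf r_1)$.

### 3.1 The Ewens-Pitman Prior

For fixed $\lambda>0$ this prior is
$$\pi(\mathbf r)=\frac{\Gamma(\lambda)}{\Gamma(n+\lambda)}\lambda^p\prod_j(n_j-1)!.$$
The two sides of (2) have ratio $\lambda^{p-1}$. Moreover, $\pi(\mathbf r_1)\asymp n^{-\lambda}$, and the prior mean of $2^p$ is $\prod_{i=0}^{n-1}(2\lambda+i)/(\lambda+i)=O(n^\lambda)$. Hence the prior is regular.

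### 3.2 The Hierarchical Uniform Prior

This prior first draws $p\le n$ with probability proportional to $m^I(p)$. It then draws the unordered cluster sizes uniformly, and finally a partition with those sizes uniformly. The distribution $m^I$, given in (11) of CMG, is a Poisson mixture with mixing density
$$\sum_{j\ge0}\frac{\exp(-1)}{j!}\,\frac{x^{j-1/2}\exp(-x)}{\Gamma(j+1/2)}.$$
Its generating function, for $|s|<2$, is therefore
$$(2-s)^{-1/2}\exp\Big(\frac1{2-s}-1\Big)=m^I(0)\Big(1+\frac s2+\frac{5s^2}{16}+\cdots\Big).$$
This proves (P1), and shows that $m^I(2)/m^I(1)=5/8$.

For fixed $p$ the number of size vectors is of order $n^{p-1}$, and the number of partitions with given sizes is of order $n!/\prod_jn_j!$. The two sides of (2) thus have ratio of order $\prod_j(n_j/n)$, and this prior is also regular.

## 4 Consistency and Rates of the Bayesian Procedure

In this section the posterior is computed over all partitions, with no bound on $p$.

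### 4.1 One Cluster and an Arbitrary Design

**Theorem 1.** *Let the designs be any sequence of matrices of full rank $k$. Suppose that the prior satisfies (P1) and that $\pi(\mathfrak R_p)\lesssim\pi(\mathbf r_1)$ for each fixed $p$, as every regular prior does. When sampling from $M_{\mathbf r_1}$, with probability tending to one,*
$$1-\Pr(\mathfrak R_1|\mathbf y)\lesssim n^{-k/8}.$$

*Proof.* See Appendix A.2. □

Restricting to $p\le T$ can only increase $\Pr(\mathfrak R_1|\mathbf y)$, so this contains Theorem 4 of CMG. The prior may be distributed in any way within a cluster class.

### 4.2 Any Number of Clusters

For a general true model we make the following assumptions.

**(D1)** The rows $x_i=(1,\tilde x_i)$ are independent, identically distributed and bounded, and no nonzero polynomial in $\tilde x_i$ vanishes almost surely.

**(D2)** The true partition is nonrandom and has $t$ clusters, with proportions $\nu_1,\dots,\nu_t\ge\nu_0>0$. The proportions may depend on $n$. The number $t$, the distinct coefficient vectors $\beta_1^*,\dots,\beta_t^*$ and the variance $\sigma_*^2$ are fixed.

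Condition (D1) holds for bounded covariates with a joint density. For $k=1$ it describes the model with no regressors. Define
$$\kappa=\begin{cases}1/6&\text{if }k=t=1,\\ k/4&\text{otherwise.}\end{cases}$$
Our main result is the following.

**Theorem 2.** *Assume (D1) and (D2), and let the prior be regular. There is a constant $C$ with the following properties.*

*(a) With probability tending to one,*
$$n^{-\kappa}(\log n)^{-C}\le\Pr(\mathfrak R_{t+1}|\mathbf y)\le1-\Pr(\mathfrak R_t|\mathbf y)\le n^{-\kappa}(\log n)^{C}.$$

*(b) For every $M$, the posterior probability of fewer than $t$ clusters is $O_P(n^{-M})$. So is the posterior probability of the partitions in $\mathfrak R_t$ whose ordered proportions differ from the true ones by more than $n^{-1/2}(\log n)^C$.*

*Proof.* See Appendix A.3. □

Together, (a) and (b) extend the weak consistency in Theorem 7 of CMG to every $t$ and $k$, with a rate.

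### 4.3 The Limit Law in the Exceptional Case

Let $\hat\mu_2$ and $\hat\mu_3$ be the second and third central sample moments. Put
$$Z_n=\sqrt{\frac n6}\,\frac{\hat\mu_3}{\hat\mu_2^{3/2}},\qquad\Psi(z)=\int_{-\infty}^\infty\exp\Big(zs^3-\frac{s^6}2\Big)ds,\qquad c_0=\frac{18^{1/3}\,\Gamma(1/3)\,\Gamma(1/6)}{\pi^2}.$$

**Theorem 3.** *Consider the model with no regressors, and sample from $M_{\mathbf r_1}$. Under the Ewens-Pitman prior,*
$$n^{1/6}\{1-\Pr(\mathfrak R_1|\mathbf y)\}-\lambda c_0\Psi(Z_n)\to0\quad\text{in probability.}$$
*Hence $n^{1/6}\{1-\Pr(\mathfrak R_1|\mathbf y)\}$ converges in distribution to $\lambda c_0\Psi(Z)$, where $Z\sim N(0,1)$. Under the hierarchical uniform prior the same statements hold with $5/48$ in place of $\lambda$.*

*Proof.* See Appendix A.4. □

The two priors therefore have the same rate, with no logarithmic difference. The hierarchical uniform prior has the smaller constant exactly when $\lambda>5/48$.

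### 4.4 The Uniform Prior

The failure of the uniform prior also extends to every true model.

**Theorem 4.** *Assume (D1) and (D2), and give all partitions the same prior probability. For every fixed $T$ there is a $C$ such that $\Pr(p\le T|\mathbf y)=O_P(n^C2^{-n})$.*

*Proof.* See Appendix A.5. □

## 5 Discussion

We close with three comments.

1. Theorem 2 is compatible with the inconsistency found by Miller and Harrison (2014), which comes from very small clusters. The intrinsic prior gives the coefficients of a cluster of size $n_j$ a variance of order $n/n_j$. A small cluster thus pays a factor of about $(n_j/n)^{k/2}$ that it does not pay in a mixture model.

2. The exponent $\kappa$ is a threshold for the prior. Multiply a regular prior by $n^\alpha$ on $\mathfrak R_{t+1}$ and renormalize. By Theorem 2(a), the posterior concentrates on $t$ clusters if $\alpha<\kappa$, and on $t+1$ clusters if $\alpha>\kappa$.

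3. Outside Theorem 3 we have not determined the logarithmic factors. For $t\ge2$ our results do not cover covariates with finitely many values, or true partitions that depend on the covariates.

## References

Ascolani, F. (2026). "Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures." arXiv:2606.29109.

Ascolani, F., Lijoi, A., Rebaudo, G., and Zanella, G. (2023). "Clustering consistency with Dirichlet process mixtures." *Biometrika*, 110: 551–558.

Berger, J. O., Pericchi, L. R., and Varshavsky, J. A. (1998). "Bayes factors and marginal distributions in invariant situations." *Sankhyā A*, 60: 307–321.

Casella, G., Moreno, E., and Girón, F. J. (2014). "Cluster analysis, model selection, and prior distributions on models." *Bayesian Analysis*, 9: 613–658.

Chambaz, A. and Rousseau, J. (2008). "Bounds for Bayesian order identification with application to mixtures." *The Annals of Statistics*, 36: 938–962.

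Chen, H. and Chen, J. (2003). "Tests for homogeneity in normal mixtures in the presence of a structural parameter." *Statistica Sinica*, 13: 351–365.

Drton, M. and Plummer, M. (2017). "A Bayesian information criterion for singular models." *Journal of the Royal Statistical Society B*, 79: 323–380.

Guha, A., Ho, N., and Nguyen, X. (2021). "On posterior contraction of parameters and interpretability in Bayesian mixture modeling." *Bernoulli*, 27: 2159–2188.

Han, Y. and Niles-Weed, J. (2024). "Approximate independence of permutation mixtures." arXiv:2408.09341.

Kariya, N. and Watanabe, S. (2018). "Asymptotic analysis of the Bayesian likelihood ratio for testing homogeneity in normal mixture models." arXiv:1812.03510.

Lindsay, B. G. (1989). "Moment matrices: applications in mixtures." *The Annals of Statistics*, 17: 722–740.

Miller, J. W. and Harrison, M. T. (2014). "Inconsistency of Pitman-Yor process mixtures for the number of components." *Journal of Machine Learning Research*, 15: 3333–3370.

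Nobile, A. (1994). *Bayesian Analysis of Finite Mixture Distributions*. Ph.D. thesis, Carnegie Mellon University.

Ohn, I. and Lin, L. (2023). "Optimal Bayesian estimation of Gaussian mixtures with growing number of components." *Bernoulli*, 29: 1195–1218.

Rousseau, J. and Mengersen, K. (2011). "Asymptotic behaviour of the posterior distribution in overfitted mixture models." *Journal of the Royal Statistical Society B*, 73: 689–710.

Stein, E. M. and Wainger, S. (2001). "Oscillatory integrals related to Carleson's theorem." *Mathematical Research Letters*, 8: 789–800.

Vatutin, V. A. and Mikhailov, V. G. (1982). "Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles." *Theory of Probability and Its Applications*, 27: 734–743.

Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.

Wu, Y. and Yang, P. (2020). "Optimal estimation of Gaussian mixtures via denoised method of moments." *The Annals of Statistics*, 48: 1981–2007.

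Zeng, C., Miller, J. W., and Duan, L. L. (2023). "Consistent model-based clustering using the quasi-Bernoulli stick-breaking process." *Journal of Machine Learning Research*, 24.

## Appendix A Technical Details

As in Chambaz and Rousseau (2008) and Rousseau and Mengersen (2011), we compare a lower bound for a marginal likelihood with the prior volume of the parameters compatible with the data. We measure compatibility through moments. The use of nonnegative polynomials that vanish on the atoms of a mixing measure follows Lindsay (1989) and Wu and Yang (2020).

### A.1 Preliminary Lemmas

For real $v$, let $\mathcal T_v=\exp(v\partial_1^2/2)$ act on polynomials, where $\partial_1$ is the derivative in the first variable. Then $\mathcal T_v\mathcal T_{v'}=\mathcal T_{v+v'}$. For $v\ge0$, the operator averages over a $N(0,v)$ shift of the first variable.

If $Q$ is a monic real polynomial of degree $q$, $v\ge 0$ and $Z\sim N(0,1)$, equivalence of norms on polynomials gives
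$$E\big[Q(x+\sqrt vZ)^2\,1_{|Z|\le1}\big]\ge c_qv^q\quad\text{for all }x.\tag{4}$$
For a real cubic $Q$ with leading coefficient $\gamma$, factorization gives
$$\mathrm{Leb}\{u:|Q(u)|\le\eta\}\le6(\eta/|\gamma|)^{1/3}.\tag{5}$$

Let $\Lambda_{\mathbf r}=(2\pi RSS_{\mathbf r}/n)^{-n/2}\exp(-n/2)$ be the maximized likelihood of $M_{\mathbf r}$, and put
$$m_{\mathbf r}(\mathbf y)=\varepsilon^{k+1}\Lambda_{\mathbf r_1}B_{\mathbf r}.$$
Posterior probabilities are proportional to $\pi(\mathbf r)m_{\mathbf r}$. Let $\mathcal E$ be the set of samples such that
$$\|\mathbf y\|^2\le C_1n,\qquad\max_i|y_i|\le\log n,\qquad RSS_{\mathbf r}\ge\frac{c_1n}{p^2}\ \text{ for all }\mathbf r\in\mathfrak R_p,\ p\le\log^2n.$$
For large $n$ it is contained in $\mathcal E_0=\{\|H\mathbf y\|\le n,\ RSS_{\mathbf r_1}\ge1\}$.

**Lemma 2.** *The following hold uniformly in the design.*

*(a) If $\mathbf y$ is normal with covariance $\sigma_*^2I$ and uniformly bounded means, then $P(\mathcal E)\to1$ for suitable $c_1,C_1$.*

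*(b) For fixed $p$, $m_{\mathbf r}\asymp\varepsilon^{pk+1}\Lambda_{\mathbf r}$ uniformly in $\mathbf r\in\mathfrak R_p$ and $\mathbf y\in\mathcal E$.*

*(c) For every partition, $\int_{\mathcal E_0}m_{\mathbf r}\,d\mathbf y\le Cn^k\{1+n/(pk+1)\}^{-(pk-d_{\mathbf r})/2}$.*

*(d) There is a $c>0$ such that, if $p\le\log^2n$, $\mathbf y\in\mathcal E$, $\mathbf h\in V_{\mathbf r}$ and $\|\mathbf h\|\le c\sqrt n/p^3$, then $\mathbf y+\mathbf h\in\mathcal E_0$ and $m_{\mathbf r}(\mathbf y+\mathbf h)\asymp m_{\mathbf r}(\mathbf y)$.*

*Proof.* (a) Only the last condition needs an argument. The variable $RSS_{\mathbf r}/\sigma_*^2$ is stochastically at least $\chi^2_f$ with $f=n-d_{\mathbf r}\ge n/2$, and $P(\chi_f^2\le xf)\le(3x)^{f/2}$. There are at most $p^n$ partitions in $\mathfrak R_p$. For small $c_1$, the condition therefore fails in $\mathfrak R_p$ with probability at most $p^{pk}(6c_1/\sigma_*^2)^{n/4}$. The sum over $p\le\log^2n$ tends to zero.

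(b) On $\mathcal E$ we have $c\le R_{\mathbf r}\le1$. Since $g\ge cn$, the second factor in (1) is of order $R_{\mathbf r}^{-n/2}=\Lambda_{\mathbf r}/\Lambda_{\mathbf r_1}$, uniformly in $g$. The mean of the first factor is of order $\varepsilon^{(p-1)k}$.

(c) Use $H\mathbf y$ and polar coordinates for $(I-H)\mathbf y$. The integral factors as $E_0B_{\mathbf r}\int_{\mathcal E_0}\varepsilon^{k+1}\Lambda_{\mathbf r_1}d\mathbf y$. The second factor is at most
$$Cn^k\varepsilon^{k+1}\,\frac{(n/2)^{n/2}\exp(-n/2)}{\Gamma((n-k)/2)}\int_1^\infty\rho^{-k-1}d\rho=O(n^k),$$
by Stirling's formula. Lemma 1 bounds the first factor.

(d) Up to a factor free of $\mathbf y$,
$$m_{\mathbf r}=RSS_{\mathbf r_1}^{-k/2}\,E_g\Big[(1+g)^{-(p-1)k/2}\Big(RSS_{\mathbf r}+\frac{\|D_{\mathbf r}\mathbf y\|^2}{1+g}\Big)^{-(n-k)/2}\Big].$$
Adding $\mathbf h$ leaves $RSS_{\mathbf r}$ unchanged, and changes $RSS_{\mathbf r_1}$ and $\|D_{\mathbf r}\mathbf y\|^2$ by at most $C\sqrt n\|\mathbf h\|$. For small $c$, the first factor changes by a bounded ratio. Since $g\ge n/(pk+1)$ and $RSS_{\mathbf r}\ge c_1n/p^2$, the inner parenthesis changes by a factor $1+O(1/n)$. □

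The next lemma is what allows us to remove the bound on $p$.

**Lemma 3.** *For every $M$ there are integers $q$ and $p_0$ with the following property. Let $\tau_1,\dots,\tau_q$ be any numbers, and let $A\subset\mathcal E$ be a Borel set on which*
$$\Big|n^{-1}\sum_iy_i^{2l}-\tau_l\Big|\le\varepsilon\log n,\qquad l=1,\dots,q.$$
*Then $\int_Am_{\mathbf r}\,d\mathbf y=O(n^{-M})$, uniformly in the design and in $\mathbf r\in\mathfrak R_p$ with $p_0\le p\le\log^2n$.*

*Proof.* Choose $q>4M$, put $\eta=1/(4q^2)$, and choose an integer $J>\max\{2q^2,\,2(M+k)/\eta\}$. Let $p_0=3J$. If the design vanishes on $J$ of the clusters, then $pk-d_{\mathbf r}\ge J$ and Lemma 2(c) suffices.

Otherwise, for each cluster on which the design does not vanish, choose $\mathbf a^j\in V_{\mathbf r}$ supported on $S_j$ with $\max_i|a_i^j|=1$. Put $\omega_j=\|\mathbf a^j\|^2/n\le1$. After renumbering, either $\omega_1,\dots,\omega_J$ are all at most $n^{-\eta}$, or they all exceed $n^{-\eta}$.

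Decompose $\mathbb R^n$ into translates of the span of $\mathbf a^1,\dots,\mathbf a^J$. Write a translate $F$ that meets $A$ as $\{\mathbf y+\sum_j\theta_j\mathbf a^j\}$ with $\mathbf y\in A$. Let $\Theta$ be the set of $\theta$ corresponding to $A\cap F$, so that $\Theta\subset[-2\log n,2\log n]^J$.

By Lemma 2(d), each point of $\Theta$ is the center of an ellipsoid of volume $\gtrsim\prod_j\omega_j^{-1/2}$ on which $m_{\mathbf r}$ varies by a bounded factor. Hence
$$\int_{A\cap F}m_{\mathbf r}\lesssim\mathrm{Leb}(\Theta)\prod_{j\le J}\omega_j^{1/2}\int_{\mathcal E_0\cap F}m_{\mathbf r}.\tag{6}$$
If all $\omega_j\le n^{-\eta}$, the factor before the last integral is $\lesssim n^{-\eta J/2}$.

Suppose that all $\omega_j>n^{-\eta}$. Take independent $u_j$ uniform on $[-1,1]$, and define independent random vectors
$$W_j=\Big(n^{-1}\sum_{i\in S_j}(y_i+2u_ja_i^j\log n)^{2l}\Big)_{l=1}^q.$$
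The coefficients of $u_j^2,u_j^4,\dots,u_j^{2q}$ in $W_j$ form a triangular matrix with entries $\tilde O(1)$. By Jensen's inequality its diagonal entries are at least $\omega_j^q$. Its determinant is thus at least $n^{-1/4}$, and its inverse has norm at most some $b_n\lesssim n^{1/4}$.

We use van der Corput's estimate (Stein and Wainger 2001, Proposition 2.1): for real $\alpha_0,\dots,\alpha_N$,
$$\Big|\int_{-1}^1\exp\Big(\mathrm i\sum_{l=0}^N\alpha_lu^l\Big)du\Big|\le C_N\Big(\sum_{l=1}^N|\alpha_l|\Big)^{-1/N}.$$
It gives $|E\exp(\mathrm i\zeta'W_j)|\le C(1+|\zeta|/b_n)^{-1/(2q)}$. Since $J>2q^2$, Fourier inversion shows that $\sum_jW_j$ has a density bounded by $Cb_n^q$. On $\Theta$ this sum lies in a cube of side $2\varepsilon\log n$. Therefore $\mathrm{Leb}(\Theta)\lesssim(b_n\varepsilon)^q\lesssim n^{-q/4}$.

In both cases the factor in (6) is $O(n^{-M})$. Integrating over the translates and using Lemma 2(c) gives $O(n^{k-M})$. As $M$ is arbitrary, the lemma follows. □

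For the last lemma let $G_*=\sum_{a\le t}\nu_a\delta_{\beta_a^*}$. Fix $p$, and put $N=\max(p,t)$ and $L=3Nt$. Consider pairs $(G,v)$ where $|v|\le C$ and $G=\sum_jw_j\delta_{\beta_j}$ is a subprobability measure with at most $p$ atoms, all satisfying $|\beta_j|\lesssim1$. Call the pair *compatible* if
$$G(f)=G_*(\mathcal T_vf)+\tilde O(\varepsilon)\tag{7}$$
for every monomial $f$ of degree at most $L$. Then (7) also holds for polynomials of that degree with coefficients $\tilde O(1)$.

Assign each atom $\beta_j$ to a nearest true atom $\beta^*_{a(j)}$. Let $J_a$ be the set of indices assigned to $\beta_a^*$, and put $u_j=\sqrt{w_j}\,(\beta_j-\beta^*_{a(j)})$. Choose a heaviest atom in each $J_a$ and call it the *anchor*.

**Lemma 4.** *For large $n$, uniformly over compatible pairs, the following hold.*

*(a) Every $J_a$ is nonempty. Its anchor has weight at least $\nu_0/(2p)$ and lies within $o(1)$ of $\beta_a^*$.*

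*(b) With $q=\min_a|J_a|$, we have $u_{j1}^2\lesssim\varepsilon^{1/q}$, and $u_{jl}^2\lesssim\varepsilon$ for $l\ge2$.*

*(c) If two compatible pairs have the same atoms and weights apart from their anchors, then their anchor weights, anchor locations and values of $v$ differ by $\tilde O(\varepsilon)$.*

*Proof.* Write $b=(b_1,\dots,b_k)$ for the variable. If $v\ge0$, apply (7) to $\prod_j(b_1-\beta_{j1})^2$ and use (4). If $v<0$, apply (7) to $\mathcal T_{-v}\prod_a(b_1-\beta_{a1}^*)^2$, and use (4) and $G(1)\to1$. In both cases $|v|^N\lesssim\varepsilon$.

Let $Q(b)=\prod_a|b-\beta_a^*|^2$ and $\rho_j=|\beta_j-\beta_{a(j)}^*|$, so that $Q(\beta_j)\ge c\rho_j^2$. We have
$$G_*(\mathcal T_vQ)=\tfrac v2G_*(\partial_1^2Q)+O(v^2),\qquad G_*(\partial_1^2Q)\ge c,\qquad G_*(\mathcal T_v(Q^N))=O(|v|^N).$$
Thus (7) gives
$$\sum_jw_j\rho_j^2\lesssim\max(v,0)+\varepsilon,\qquad\sum_jw_j\rho_j^{2N}\lesssim\varepsilon.\tag{8}$$

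Put
$$f_a(b)=\prod_{a'\ne a}\frac{|b-\beta_{a'}^*|^{2N}}{|\beta_a^*-\beta_{a'}^*|^{2N}}.$$
This polynomial equals one at $\beta_a^*$, is at least $c$ at the atoms in $J_a$, and vanishes to order $2N$ at the other true atoms. For $h$ of degree at most $2p$ with coefficients $\tilde O(1)$, it follows from (7), (8) and $|v|^N\lesssim\varepsilon$ that
$$\sum_{j\in J_a}w_jf_a(\beta_j)h(\beta_j)=\nu_a\mathcal T_v(f_ah)(\beta_a^*)+\tilde O(\varepsilon).\tag{9}$$

Taking $h=1$ and using (8) gives $\sum_{j\in J_a}w_j=\nu_a+o(1)$. With (8), this proves (a).

For $h=(b_l-\beta_{al}^*)^2$ with $l\ge2$, the main term on the right of (9) is zero. This bounds $u_{jl}$. For $h=\prod_{j\in J_a}(b_1-\beta_{j1})^2$ the left side is zero, so (4) gives $v^{|J_a|}\lesssim\varepsilon$ when $v>0$. Now (8) bounds $u_{j1}$, proving (b).

For (c), index the anchors by $a$, and mark the second pair with bars. Let $\Delta$ be the largest of the differences in question. Subtracting the two versions of (7) and using (a), we obtain for each fixed $f$ of degree at most $L$
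$$\sum_a\Big\{(w_a-\bar w_a)f+\bar w_a(\beta_a-\bar\beta_a)'\nabla f-\tfrac12\nu_a(v-\bar v)\partial_1^2f\Big\}(\beta_a^*)=o(\Delta)+\tilde O(\varepsilon).$$
A polynomial of degree less than $3t$ can have any prescribed derivatives of orders zero, one and two at the $t$ true atoms. We can therefore isolate each difference, and $\Delta\lesssim\varepsilon$. □

### A.2 Proof of Theorem 1

By invariance we may take $\mathbf y\sim N_n(0,I)$. We bound the mean of the posterior odds against $\mathbf r_1$ on events of probability tending to one, and then apply Markov's inequality.

The range $p>\log^2n$ is negligible, by (P1) and $E_0B_{\mathbf r}\le1$. The density of $\mathbf y$ is at most $\Lambda_{\mathbf r_1}$, so $E_0[B_{\mathbf r}1_A]\le\varepsilon^{-k-1}\int_Am_{\mathbf r}$. Apply Lemma 3 with $\tau_l$ the even normal moments and with $M$ large. The range $p_0\le p\le\log^2n$ then contributes $O(n^{-k})$.

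It remains to find, for each fixed $p\ge2$, an event $A_p$ of probability tending to one such that
$$E_0[B_{\mathbf r}1_{A_p}]\lesssim n^{-k(p-1)/(4p)}\le n^{-k/8}\quad\text{uniformly in }\mathbf r\in\mathfrak R_p.\tag{10}$$

Let $[x]$ denote $x$ truncated to $[-4\log n,4\log n]$ and rounded down to a multiple of $1/n$. The family $\mathcal M=\{([x_i'b])_{i\le n}:b\in\mathbb R^k\}$ has at most $n^C$ members, because each member is determined by the position of $b$ relative to $O(n^2\log n)$ hyperplanes. Let $\mathcal C$ consist of the entrywise products of at most $2p$ members of $\mathcal M$, including the empty product.

Call $\mathbf u\in\mathbb R^n$ *typical* for $\mathcal C$ if $\max_i|u_i|\le\log n$ and
$$\Big|n^{-1}\sum_i\gamma_i(u_i^l-EZ^l)\Big|\le\varepsilon(\log n)^{C_2}\qquad(\boldsymbol\gamma\in\mathcal C,\ l\le2p).$$
For large $C_2$, truncation at $\log n$, Hoeffding's inequality and a union bound show that $\mathbf e$ is typical outside an event of negligible probability. For a given $\mathbf r$, the same holds for the family $\mathcal C_{\mathbf r}$ obtained by multiplying members of $\mathcal C$ by cluster indicators. Since $\|\mathbf z(\mathbf e)-\mathbf e\|=O_P(1)$, the event $A_p=\{\mathbf z\text{ is typical for }\mathcal C\}$ has null probability tending to one, after increasing $C_2$ if necessary.

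Now let $\mathbf y=\mathbf e+\sqrt gD_{\mathbf r}\boldsymbol\xi$, as in Lemma 1. Outside an event of negligible probability, $\mathbf e$ is typical for $\mathcal C_{\mathbf r}$ and $\|(I-P_{\mathbf r})\mathbf e\|^2=n\{1+\tilde O(\varepsilon)\}$. Then $\mathbf z=\boldsymbol\mu+\tau\mathbf e$, where $\boldsymbol\mu\in V_{\mathbf r}$ and
$$\tau^{-2}=1+\tilde O(\varepsilon)+\|D_{\mathbf r}\mathbf y\|^2/n.$$

Suppose that $A_p$ occurs, so that $|\mu_i|\le3\log n$. Write $\mu_i=x_i'b_j$ for $i\in S_j$, and put
$$\Pi_i(u)=\prod_{j\le p}(u-[x_i'b_j])^2.$$
We evaluate $n^{-1}\sum_i(\mathcal T_{-\tau^2}\Pi_i)(z_i)$ in two ways. Since $z_i=[\mu_i]+\tau e_i+O(1/n)$ and $\mathbf e$ is typical, it equals
$$n^{-1}\sum_i\Pi_i([\mu_i])+\tilde O(\varepsilon)=\tilde O(\varepsilon).$$
Since $\mathbf z$ is typical, it also equals $n^{-1}\sum_i(\mathcal T_{1-\tau^2}\Pi_i)(0)+\tilde O(\varepsilon)$.

If $\tau<1$, then (4) gives $(1-\tau^2)^p\lesssim\varepsilon$. In all cases, therefore, $\|D_{\mathbf r}\mathbf y\|^2\lesssim n\varepsilon^{1/p}$. Given $g$, the variable $\|D_{\mathbf r}\mathbf y\|^2/(1+g)$ is chi-squared with $d_{\mathbf r}-k$ degrees of freedom. This event thus has probability $\lesssim\varepsilon^{(d_{\mathbf r}-k)/(2p)}$. Multiplying by the factor $(1+g)^{-(pk-d_{\mathbf r})/2}\le C\varepsilon^{pk-d_{\mathbf r}}$ in Lemma 1 proves (10). □

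### A.3 Proof of Theorem 2

**Reduction to a mixture.** Let $P_*$ be the law under which the true labels are drawn independently with probabilities $\nu_a$, independently of the design. Let $\bar P$ be the law of the actual pairs $(x_i,y_i)$ after a uniform random permutation. The posterior of the cluster sizes is unchanged by this permutation.

The law $\bar P$ is $P_*$ conditioned on the event $F$ that the label counts equal $n\nu_1,\dots,n\nu_t$. Hence $d\bar P/dP_*=P_*(F|\mathbf X,\mathbf y)/P_*(F)$. By Stirling's formula, $P_*(F)\ge c\varepsilon^{t-1}$.

On $\mathcal E$, at least $n/2$ observations satisfy $y_i^2\le2C_1$. Given the data the labels are independent, and each of these observations takes every label with probability at least $c$. Its label distribution is therefore a mixture that gives a fixed positive weight to the uniform distribution. Except with exponentially small probability, at least $cn$ labels come from this uniform component. The largest point mass of the corresponding multinomial distribution is $O(\varepsilon^{t-1})$. So $P_*(F|\mathbf X,\mathbf y)\le C\varepsilon^{t-1}$.

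Thus $d\bar P/dP_*\le C$ on $\mathcal E$. As $\bar P(\mathcal E)\to1$, it suffices to work under $P_*$. (Han and Niles-Weed (2024) give much more general comparisons of this kind.)

Let $f_*$ be the density of $\mathbf y$ given $\mathbf X$ under $P_*$. Put $d=t(k+1)$ and
$$U_p=\sum_{\mathbf r\in\mathfrak R_p}\frac{\pi(\mathbf r)}{\pi(\mathbf r_1)}\frac{m_{\mathbf r}}{f_*},\qquad\text{so that}\qquad\Pr(\mathfrak R_p|\mathbf y)=\frac{U_p}{\sum_{p'}U_{p'}}.$$

**Lower bounds.** Fix $p$. For $\vartheta=(w,\beta_1,\dots,\beta_p,\sigma)$, with $w$ in the open simplex, let
$$f_\vartheta=\prod_i\sum_jw_jN(y_i|x_i'\beta_j,\sigma^2).$$
Let $K_n$ be a subset of a fixed compact set of such parameters, on which $E_*\log(f_*/f_\vartheta)\le C$. The negative part of $\log(f_*/f_\vartheta)$ has mean at most one, so its positive part has bounded mean. By the inequalities of Jensen and Markov, with probability tending to one,
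$$\int_{K_n}f_\vartheta\,d\vartheta\ge f_*\,\mathrm{Leb}(K_n)/\log n.$$

Expand $f_\vartheta$ as a sum over labelings of the sample. Call a labeling *good* if $\sum_{i\in S_j}x_ix_i'\ge cnI$ for every $j$; this implies $n_j\ge cn$. With probability tending to one, $\sum_{|y_i|\le1}x_ix_i'\ge c'nI$ for some $c'>0$. Under $f_\vartheta$ and given the data, the observations with $|y_i|\le1$ take each label with probability bounded below. By Chebyshev's inequality, for small $c$ the good labelings then carry at least half of $f_\vartheta$, uniformly on $K_n$.

For a good labeling and $\mathbf y\in\mathcal E$, integrating the normal likelihood over the $\beta_j$ and over $\sigma$ in a compact subset of $(0,\infty)$ gives at most $C\varepsilon^{pk+1}\Lambda_{\mathbf r}$. By Lemma 2(b) this is at most $Cm_{\mathbf r}$. Let $\mathcal W_n$ be the projection of $K_n$ on $w$. With probability tending to one,
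$$\sum_{\text{good labelings}}\frac{m_{\mathbf r}}{f_*}\int_{\mathcal W_n}\prod_jw_j^{n_j}\,dw\gtrsim\mathrm{Leb}(K_n).\tag{11}$$
The integral is at most $\prod_jn_j!/(n+p-1)!\le\prod_j(n_j-1)!/(n-1)!$. By (P2), $U_p\gtrsim\mathrm{Leb}(K_n)$.

We use three choices of $K_n$.

1. For $p=t$, take the parameters within $\varepsilon$ of the truth. The volume is of order $\varepsilon^d$.

2. For $p=t+1$, start from such a parameter and split its first component $(w_1,\beta_1)$ into
$$((1-\alpha)w_1,\ \beta_1-\alpha\delta)\quad\text{and}\quad(\alpha w_1,\ \beta_1+(1-\alpha)\delta),$$
with $\alpha\in[1/4,1/3]$ and $|\delta|\le\varepsilon^{1/2}$. The first derivative of the density in $\delta$ vanishes at zero. The volume is of order $\varepsilon^{d+k/2}$.

3. For $k=t=1$ and $p=2$, make the same split with $|\delta|\le\varepsilon^{1/3}$, and replace $\sigma^2$ by $\sigma^2-\alpha(1-\alpha)\delta^2$. By the heat equation the second derivative in $\delta$ also vanishes at zero. The volume is of order $\varepsilon^{d+1/3}$.

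In each case Taylor's formula shows that the density of one observation differs from the true one by at most $C\varepsilon\exp\{-y^2/(3\sigma_*^2)\}$. The true density is at least $c\exp\{-3y^2/(5\sigma_*^2)\}$. The chi-squared divergence per observation is therefore $O(1/n)$, and so is the Kullback-Leibler divergence. We conclude that, with probability tending to one,
$$U_t\gtrsim\varepsilon^d,\qquad U_{t+1}\gtrsim\varepsilon^{d+2\kappa}.\tag{12}$$

**Upper bounds for fixed $p$.** Let $L$ be as in Lemma 4. Let $A$ be the part of $\mathcal E$ on which the sample mean of every monomial in $(x,y)$ of degree at most $2L$ is within $\varepsilon\log n$ of its expectation. Then $P_*(A)\to1$. We show that $E_*[U_p1_A]$ is negligible for $p<t$, and that
$$E_*[U_p1_A]\lesssim\begin{cases}\varepsilon^d&\text{if }p=t,\\ \varepsilon^{d+1/3}&\text{if }(k,t,p)=(1,1,2),\\ \varepsilon^{d+k/2}&\text{for all other }p>t.\end{cases}\tag{13}$$

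On $\mathcal E$, the likelihood $N_n(\mathbf y|\boldsymbol\mu,\sigma^2I)$ is at least $c\Lambda_{\mathbf r}$ when $\boldsymbol\mu\in V_{\mathbf r}$, $\|\boldsymbol\mu-P_{\mathbf r}\mathbf y\|\le1$ and $|\sigma-(RSS_{\mathbf r}/n)^{1/2}|\le\varepsilon$. Lemma 2(b) and Fubini's theorem give
$$E_*\Big[\frac{m_{\mathbf r}}{f_*}1_A\Big]\le C\varepsilon^{pk}\,E_{\mathbf X,\mathbf e}\int_c^C\int_{\boldsymbol\mu\in V_{\mathbf r},\,\|\boldsymbol\mu\|\le C\sqrt n}1_A(\mathbf X,\boldsymbol\mu+\sigma\mathbf e)\,d\boldsymbol\mu\,d\sigma.\tag{14}$$
Without the indicator the right side is $O(1)$. Events for $(\mathbf X,\mathbf e)$ of negligible probability therefore contribute a negligible amount.

Call a cluster *small* if $n_j\le\sqrt n$, and *large* otherwise. By truncation and Hoeffding's inequality, we may assume that $\max_i|e_i|\le\log n$, and that in every large cluster the sample moments of $(x_i,e_i)$ up to degree $2L$ are within $\tilde O(n_j^{-1/2})$ of their expectations. When the indicator in (14) is one, we then have $|\mu_i|\lesssim1$.

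The space $V_{\mathbf r}$ is an orthogonal sum over clusters, and we allot a factor $\varepsilon^k$ in (14) to each cluster. On a small cluster, the mean vector lies in a ball of radius $\tilde O(n^{1/4})$ and dimension at most $k$. It contributes a factor $\lesssim\varepsilon^{k/2}$. On a large cluster, the eigenvalues of $\sum_{i\in S_j}x_ix_i'$ are of order $n_j$. So $\mu_i=x_i'\beta_j$ with $|\beta_j|\lesssim1$, and the measure is at most $Cw_j^{k/2}d\beta_j$, where $w_j=n_j/n$.

Let $G=\sum_{\text{large}}w_j\delta_{\beta_j}$. The small clusters change sample moments by $\tilde O(\varepsilon)$. Hence, for each fixed polynomial $\Phi$ of degree at most $2L$, the definition of $A$ yields
$$\int E\,\Phi(x,x'b+\sigma Z)\,G(db)=\int E\,\Phi(x,x'b+\sigma_*Z)\,G_*(db)+\tilde O(\varepsilon).$$

By (D1), the monomials in $x$ of degree exactly $l$ are linearly independent as random variables. For each monomial $f$ of degree $l\le L$, their dual basis supplies a polynomial $h$ of degree $l$ with $E[h(x)(x'b)^l]=f(b)$ for all $b$. Take $\Phi=h(x)y^l$. As the first entry of $x$ is one, we obtain
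$$G(\mathcal T_{\sigma^2}f)=G_*(\mathcal T_{\sigma_*^2}f)+\tilde O(\varepsilon).$$
By linearity we may replace $f$ by $\mathcal T_{-\sigma^2}f$. So the pair $(G,\sigma_*^2-\sigma^2)$ is compatible.

By Lemma 4(a) this is impossible when $p<t$. When $p=t$ all clusters are anchors, and comparison with $(G_*,0)$ in Lemma 4(c) gives $w_a=\nu_a+\tilde O(\varepsilon)$. The partitions described in part (b) of the theorem therefore contribute a negligible amount to $E_*[U_p1_A]$. Together with (12), this proves (b).

We now sum (14) over partitions using (3). There are boundedly many ways to specify which clusters are small, which are anchors, and the assignments $a(j)$. Fix one, with $s$ small clusters and $s'$ large clusters that are not anchors, so that $s+s'=p-t$.

Hold fixed the sizes of these $s+s'$ clusters and the coefficients of the $s'$ large ones. By Lemma 4(c), there are $\tilde O((n\varepsilon)^{t-1})$ possible vectors of anchor sizes. Each has $n/\prod_{\text{anchors}}n_j\le Cn^{1-t}$. The anchor locations and $\sigma$ are confined to a set of volume $\tilde O(\varepsilon^{tk+1})$. The product of these three factors is $\tilde O(\varepsilon^d)$.

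Since $w_j^{k/2}d\beta_j=du_j$, the contribution to $E_*[U_p1_A]$ is
$$\lesssim\ \varepsilon^{d+sk/2}\sum\frac{\mathrm{Leb}(\mathcal U)}{\prod_jn_j}.\tag{15}$$
Here the sum and product refer to the sizes of the clusters that are not anchors. The set $\mathcal U\subset\mathbb R^{ks'}$ consists of the values of their $u_j$ that occur in some compatible pair with these sizes; we put $\mathrm{Leb}(\mathcal U)=1$ if $s'=0$. We have $\sum1/\prod_jn_j\lesssim1$, and Lemma 4(b) gives
$$\mathrm{Leb}(\mathcal U)\lesssim\varepsilon^{s'(k-1)/2+s'/(2q)},\qquad q\le1+\lfloor s'/t\rfloor.\tag{16}$$

This gives the bound in (13) when $p=t$ or $s\ge1$. Suppose that $s=0$ and $s'\ge1$. If $t\ge2$, then $q\le s'$, so the exponent in (16) is at least $k/2$. The same bound on the exponent holds if $k\ge2$ and $s'\ge2$.

Two cases remain, both with $t=1$. Let cluster 1 be the anchor and put $\theta_j=\beta_j-\beta_1^*$. Applying (7) to linear functions gives
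$$w_1\theta_1=-\sum_{j\ge2}w_j\theta_j+\tilde O(\varepsilon).\tag{17}$$

*The case $k\ge2$, $p=2$.* By (7), $w_1\theta_{11}\theta_{12}+w_2\theta_{21}\theta_{22}=\tilde O(\varepsilon)$. Substituting (17) gives $|u_{21}u_{22}|\lesssim\varepsilon$. The part of the square $[-1,1]^2$ satisfying this inequality has area $\tilde O(\varepsilon)$. The other $k-2$ coordinates of $u_2$ are $\tilde O(\varepsilon^{1/2})$. Thus $\mathrm{Leb}(\mathcal U)\lesssim\varepsilon^{k/2}$.

*The case $k=1$, $p\ge2$.* By (7), $\sum_jw_j\theta_j^3=\tilde O(\varepsilon)$. Substituting (17) gives
$$\sum_{j\ge2}w_j\theta_j^3-w_1^{-2}\Big(\sum_{j\ge2}w_j\theta_j\Big)^3=\tilde O(\varepsilon).$$
This is a cubic in $u_p$ whose leading coefficient, $w_p^{-1/2}(1-w_p^2/w_1^2)$, is at least $|w_1-w_p|$ in absolute value. Apply (5) to $u_p$, and Lemma 4(b), with $q=p$, to $u_2,\dots,u_{p-1}$. Then
$$\mathrm{Leb}(\mathcal U)\lesssim\varepsilon^{(p-2)/(2p)}\min\{1,(\varepsilon/|w_1-w_p|)^{1/3}\}.$$
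With $n_2,\dots,n_{p-1}$ fixed, the total $n'=n_1+n_p\ge cn$ is fixed, and
$$\sum_{1\le n_p<n'}\frac1{n_p}\min\Big\{1,\Big(\frac{n\varepsilon}{|n'-2n_p|}\Big)^{1/3}\Big\}\lesssim\varepsilon^{1/3}.$$
So (15) is $\lesssim\varepsilon^{d+1/3+(p-2)/(2p)}$. The exponent is $d+1/3$ for $p=2$, and at least $d+1/2$ for $p\ge3$. This completes the proof of (13).

**Conclusion.** Choose $M$ large, and take $q$ and $p_0$ from Lemma 3. Define $A$ with enough moments for that lemma and for all $p<p_0$. Note that $E_*[1_Am_{\mathbf r}/f_*]=E_{\mathbf X}\int_Am_{\mathbf r}\,d\mathbf y$.

Use Lemma 3 for $p_0\le p\le\log^2n$, and Lemma 2(c) for larger $p$. With (P1) they give
$$\sum_{p\ge p_0}E_*[U_p1_A]=O(\varepsilon^{d+k}).\tag{18}$$
By (13), (18) and Markov's inequality, with probability tending to one, $U_t\lesssim\varepsilon^d$ and $\sum_{p\ne t}U_p\lesssim\varepsilon^{d+2\kappa}$. Together with (12), this proves (a). □

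### A.4 Proof of Theorem 3

By (12), (13) and (18), the posterior odds of $p\ge3$ against $p=1$ are $\tilde O(n^{-1/4})$ with probability tending to one. It therefore suffices to study $\Omega=U_2/U_1$. The role of skewness in the corresponding likelihood ratio test is known from Chen and Chen (2003).

Consider a partition with proportions $w\le1/2$ and $1-w$. Put $a_i=(1_{i\in S_1}-w)/\sqrt{w(1-w)}$. The entries of $\mathbf a$ have mean zero, mean square one, and mean cube
$$\gamma=\gamma(w)=\frac{1-2w}{\sqrt{w(1-w)}}.$$
Here $\sqrt gD_{\mathbf r}\boldsymbol\xi=u\mathbf a$, where $u$ has density
$$\psi(u)=\frac2\pi\int_0^{\pi/2}\sqrt{\frac3{2\pi}}\,\sin\varphi\,\exp\Big(-\frac32u^2\sin^2\varphi\Big)d\varphi.$$
This density is continuous, with $\psi(0)=\sqrt6\,\pi^{-3/2}$ and $\psi(u)\le C/(1+u^2)$.

Let $P_{w,u}$ be the law of $\mathbf z(\mathbf e+u\mathbf a)$ when $S_1$ is a uniform random subset of size $nw$. Let $L_{w,u}$ be its density with respect to the null law. By Lemma 1,
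$$\Omega=\frac1n\sum_{w\in\{1/n,\dots,\lfloor n/2\rfloor/n\}}h_n(w)\int\psi(u)L_{w,u}\,du,\tag{19}$$
where $h_n(w)/n$ is the prior odds of these cluster sizes.

For the Ewens-Pitman prior, $h_n(w)=h(w)=\lambda/\{w(1-w)\}$ when $w<1/2$. For the hierarchical uniform prior, $h_n(w)=(5/8)n/\lfloor n/2\rfloor\to h(w)=5/4$. The term $w=1/2$, if present, has mean $O(1/n)$ and can be dropped.

Since $Z_n$ converges in distribution to $N(0,1)$, we may work on $A_K=\{|Z_n|\le K\}$ for an arbitrary fixed $K$. We use the identity $E_0[L_{w,u}1_{A_K}]=P_{w,u}(A_K)$.

**Extreme proportions.** As a function of $u$, $\hat\mu_3(\mathbf e+u\mathbf a)$ is a cubic with leading coefficient $\gamma$. On $A_K$ its absolute value is at most $C\varepsilon\{\hat\mu_2(\mathbf e)^{1/2}+|u|\}^3$. Apply (5) on $|u|\le1$ and on each set $2^{j-1}<|u|\le2^j$, where $\psi\le C4^{-j}$. Summing and averaging over $\mathbf e$ gives
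$$\int\psi(u)P_{w,u}(A_K)\,du\le C(\varepsilon/\gamma)^{1/3}.$$
Now $h_n(w)\gamma(w)^{-1/3}\le Cw^{-5/6}(1-2w)^{-1/3}$, which is integrable on $(0,1/2)$. The values of $w$ outside $[\eta,1/2-\eta]$ thus contribute to $n^{1/6}E_0[\Omega1_{A_K}]$ an amount whose upper limit tends to zero with $\eta$. From now on $w\in[\eta,1/2-\eta]$.

**Large separations.** With $\tilde e_i=e_i-\bar e$,
$$\hat\mu_3(\mathbf e+u\mathbf a)=\gamma u^3+\hat\mu_3(\mathbf e)+\frac{3u}n\sum_ia_i\tilde e_i^2+\frac{3u^2}n\sum_ia_i^2\tilde e_i.\tag{20}$$
The three random coefficients have mean absolute value $O(\varepsilon)$. So $A_K$ implies $|u|^3\le\varepsilon(1+|u|)^3Y$, for a nonnegative variable $Y$ with bounded mean. Markov's inequality gives $P_{w,u}(A_K)\le C\varepsilon(1+|u|^{-3})$.

Substitute
$$u=(6/n)^{1/6}\gamma^{-1/3}s.$$
The region $|s|>S$ then contributes at most $CS^{-2}+o(1)$ to $n^{1/6}E_0[\Omega1_{A_K}]$.

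**The main term.** We claim that, uniformly in $w\in[\eta,1/2-\eta]$ and $|s|\le S$,
$$E_0\Big[\big\{L_{w,u}-\exp(s^3Z_n-s^6/2)\big\}^21_{A_K}\Big]\to0.\tag{21}$$
It is enough to consider convergent sequences of $(w,s)$. By (20), under $P_{w,u}$ the statistic $Z_n$ converges in distribution to $N(s^3,1)$.

Put $\rho=u/\sqrt{1+u^2}$. The vector $\rho\mathbf a+\sqrt{1-\rho^2}\,\mathbf e$ has the same standardized residual as $\mathbf e+u\mathbf a$. Hence $L_{w,u}$ is a conditional expectation of the likelihood ratio of this vector against $N_n(0,I)$. Jensen's inequality and a Gaussian integral give
$$E_0L_{w,u}^2\le(1-\rho^4)^{-n/2}\,E\exp\Big(\frac{\rho^2\,\mathbf a'\bar{\mathbf a}-n\rho^4}{1-\rho^4}\Big),$$
where $\bar{\mathbf a}$ is an independent copy of $\mathbf a$.

The inner product $\mathbf a'\bar{\mathbf a}$ is a centered hypergeometric variable divided by $w(1-w)$. Its second and third cumulants are $n^2/(n-1)$ and $n^3\gamma^2/\{(n-1)(n-2)\}$. A hypergeometric variable from a population of size $n$ is distributed as a sum of at most $n$ independent Bernoulli variables (Vatutin and Mikhailov 1982). The fourth derivative of the cumulant generating function is therefore $O(n)$ everywhere. Since $\rho=O(n^{-1/6})$,
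$$\log E_0L_{w,u}^2\le\frac{n\rho^4}2-n\rho^4+\frac{n\rho^4}2+\frac{n\gamma^2\rho^6}6+o(1)=s^6+o(1).$$

Let $\ell(z)=\exp(s^3z-s^6/2)$ and $\ell_M=\min(\ell,M)$. Then $\ell$ is the density of $N(s^3,1)$ with respect to $N(0,1)$, and $E\ell(Z)^2=\exp(s^6)$. Expanding the square and using the two limit laws of $Z_n$, we find
$$\limsup_nE_0\{L_{w,u}-\ell_M(Z_n)\}^2\le E\{\ell(Z)-\ell_M(Z)\}^2.$$
For large $M$ we have $\ell_M(Z_n)=\ell(Z_n)$ on $A_K$. Letting $M\to\infty$ proves (21).

Insert (21) in (19), and let first $n\to\infty$, then $S\to\infty$, and then $\eta\to0$. This gives
$$n^{1/6}\Omega=6^{1/6}\psi(0)\,\Psi(Z_n)\int_0^{1/2}h(w)\gamma(w)^{-1/3}dw+o_P(1).$$
The substitution $x=(1-2w)^2$ shows that
$$\int_0^{1/2}\{w(1-w)\}^{\alpha-1}(1-2w)^{-1/3}dw=4^{-\alpha}\,\mathrm B(1/3,\alpha).$$
For the Ewens-Pitman prior we take $\alpha=1/6$, and the constant is $\lambda c_0$. For the hierarchical uniform prior we take $\alpha=7/6$, which divides the integral by $12$. The constant is then $(5/4)c_0/12=5c_0/48$. □

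### A.5 Proof of Theorem 4

As in Appendix A.3 we work under $P_*$. Split each true component into $3T$ identical components of equal weight, so that $p=3Tt$. Let $K_n$ be the set of parameters within $\varepsilon$ of the resulting point. The Kullback-Leibler condition holds as before, and for large $n$ all weights in $K_n$ are at most $1/(2T)$.

Inequality (11) does not involve the prior. It gives, with probability tending to one,
$$\sum_{\mathbf r\in\mathfrak R_p}m_{\mathbf r}/f_*\ge n^{-C}(2T)^n.$$
There are at most $T^n$ partitions with at most $T$ clusters. By Lemma 2(a), Lemma 2(c) and Markov's inequality, the sum of $m_{\mathbf r}/f_*$ over them is $O_P(n^kT^n)$. Under the uniform prior, the ratio of this sum to the preceding one bounds $\Pr(p\le T|\mathbf y)$. □
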